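# A Threshold Law for D2D Caching with Long Files and Mixing Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online policies for device-to-device (D2D) caching are usually measured against placements that encode each file separately. We compare them with all codes, including nonlinear codes that mix files. We show that a file costs each cache about $1/s$, where $s$ is the number of random devices that must be sampled before the sample contains a group that has to decode it. The sum of these costs is a lower bound on the cache size of every code. Conversely, suppose that the mobility of the $I$ devices is mixing and that files may be exponentially long. Then an explicit linear code meets any demand, up to an error $\epsilon$, with $O(\sqrt{\log I})$ times this sum, for fixed $\epsilon$, neighborhood size and mixing constant. Under the same assumptions, a gradient policy coordinated by the base station learns such a code from adversarial file requests. Its long-run hit ratio is at most $\epsilon$ below that of the best static code of any kind with $O(\sqrt{\log I})$ times smaller caches. Per-file coding needs a polynomial factor for the same guarantee.

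## I. Introduction

In D2D caching, a device obtains a requested file from the caches around it and turns to the base station (BS) only for the remainder. Device memories are small, neighborhoods change, and demand varies from place to place. The basic question is how much traffic such caches can absorb, and how they can learn what to store.

Paschos, Destounis and Iosifidis [1] asked for a policy that is optimal under every spatio-temporal request pattern, including patterns created by mobility. They gave a distributed gradient policy with no regret against the best static placement. As in femtocaching [2], a placement there consists of Maximum Distance Separable (MDS) coded chunks of individual files. Later work supplied regret lower bounds [3] and uncoded policies [4], again for placements that keep the files apart.

A cache can, however, store any function of the catalog. Sahraei and Gastpar [5] formulated this unrestricted storage problem on hypergraphs and related it to femtocaching and coded caching. Li and Sun [6] characterized the graphs with the two highest storage rates, and found that the third is already intricate. We know of no earlier method that finds a nearly optimal code for an arbitrary demand, even offline. Hence it has been unclear what a policy should learn in order to compete with all codes.

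Here we answer this question for *mixing* mobility, where no group of devices meets much more often than independent motion would suggest. The requested file may depend arbitrarily on the group and on time. Our contributions are the following.

*(i)* We assign to each file a cost that depends only on the groups that must decode it. The sum of the costs is a lower bound on the cache size of every code (Theorem 1).

*(ii)* For long files and mixing mobility, we meet any demand up to an error $\epsilon$ with linear codes whose size exceeds this bound by a factor $O(\sqrt{\log I})$. Here $\epsilon$, the neighborhood size $J$ and the mixing constant are fixed (Theorem 2). For whole-file demands that are symmetric in the devices, the factor is $O(J\log J)$ and there is no error (Theorem 3).

*(iii)* Under the assumptions of Theorem 2, we learn these codes online and compete with every static code, with the same memory factor and error (Theorem 4). Delivery uses one hop. Unlike in [1], the cache updates are coordinated by the BS.

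Several known ideas enter the proofs. The lower bound combines the random sampling argument of Katz and Trevisan [7] with the successive conditioning used in multilevel diversity coding [8]. Our parities are coded caching messages [9], in their multi-access form [10] and with an indexing similar to [11], which we store rather than broadcast. The new step is to connect the two sides through the Kahn–Kalai theorem of Park and Pham [12]. It turns the entropy constraint obeyed by an unknown code into a short list of groups that parities can serve.

## II. System Model

**Network.** There is a set $\mathcal I$ of $I$ devices. In slot $t$ one device issues a request. Its *neighborhood* $A_t$ consists of itself and the devices in range, and has at most $J$ members, where $2\le J\le I$. Let $\mathcal A$ be the family of nonempty sets of at most $J$ devices. We write $S=|\mathcal A|$ and $L=\lfloor\log_2 I\rfloor$.

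An *activity vector* is a probability vector $\pi$ on $\mathcal I$ with $\pi_v\ge 1/(2I)$ for all $v$.

**Definition 1 (Mixing).** A law $\nu$ on $\mathcal A$ is *$\kappa$-mixing* with activity vector $\pi$ if
$$\Pr_{A\sim\nu}[B\subseteq A]\le\prod_{v\in B}\kappa\pi_v\qquad\text{for all }B\in\mathcal A. \tag{1}$$

Summing over singletons shows that $\kappa\ge1$. A uniformly random $J$-set is $J$-mixing, and a law with density at most $D$ relative to it is $DJ$-mixing. Devices may be unequally active. The floor on $\pi$ is harmless, since averaging any probability vector with the uniform one at most doubles $\kappa$.

**Requests.** The catalog consists of $N$ independent, uniformly distributed files $W_1,\dots,W_N$. Entropy is normalized so that $H(W_n)=1$. We make no assumption on the file $n_t$ requested in slot $t$.

**Caching.** A *code* $V$ of size $C$ stores at each device $v$ a function $V_v$ of the catalog with $H(V_v)\le C$. For a set $U$ of devices, $V_U$ denotes their joint contents. As usual, the description of the code is not charged to the caches. As in [1], caches may be rewritten between slots for free. Section IV-E accounts for this traffic.

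**Routing.** The *hit* of a set $U$ for file $n$ is
$$h_V(U,n)=1-H(W_n\mid V_U).$$
Whatever the neighbors send, the BS must supply at least $1-h_V(A_t,n_t)$ to complete the request. For our own codes we give an explicit delivery procedure. Hits are monotone in $U$, and independence of the files gives
$$\sum_n h_V(A,n)\le H(V_A)\le JC\qquad(A\in\mathcal A). \tag{2}$$

## III. Problem Formulation

Our benchmark is
$$\mathrm{OPT}_T(C)=\sup_V\sum_{t=1}^T h_V(A_t,n_t),$$
where $V$ ranges over all codes of size $C$, for all file lengths. To compete with it, we first need to know which hits are jointly achievable.

A *demand profile* is any array $h(A,n)\in[0,1]$ indexed by $A\in\mathcal A$ and the files. For $U\subseteq\mathcal I$, let $\bar h(U,n)$ be the maximum of $h(A,n)$ over $A\in\mathcal A$ with $A\subseteq U$, and put $\bar h(\emptyset,n)=0$.

Fix an activity vector $\pi$. Let $U_s$ be the set of devices seen in a Poisson$(s)$ number of independent draws from $\pi$. Thus each $v$ belongs to $U_s$ independently with probability $1-e^{-s\pi_v}$.

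**Definition 2 (Threshold cost).** The cost of file $n$ and the cost of the profile are
$$\phi_n=\sup_{s>0}\frac{\mathbb E\,\bar h(U_s,n)}{s},\qquad \Phi(h)=\sum_n\phi_n .$$

To explain the name, suppose that $h$ is $\{0,1\}$-valued and some group wants file $n$. Let $P(s)=\mathbb E\,\bar h(U_s,n)$, and define the threshold $s_n$ by $P(s_n)=1/2$. For $s\le s_n$, the set $U_{s_n}$ can be taken to contain $k=\lfloor s_n/s\rfloor$ independent copies of $U_s$. Hence $(1-P(s))^k\ge1/2$, and so $P(s)\le 2s/s_n$. It follows that
$$\frac1{2s_n}\le\phi_n\le\frac2{s_n}.$$

The costs of different files add up, however the code mixes them.

**Theorem 1 (Converse).** *For every activity vector, a code of size $C$ with $h_V\ge h$ satisfies $C\ge\Phi(h)$.*

*Proof.* For $0\le n\le N$ put
$$G_n(s)=\mathbb E\,H(V_{U_s}\mid W_1,\dots,W_n),$$
where the entropy is computed with the sampled set fixed. Let $e_k$ be the same quantity for exactly $k$ draws. The draws are exchangeable and conditioning reduces entropy, so $e_{k+1}-e_k$ is nonincreasing in $k$.

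We have $G_n'(s)=\mathbb E[e_{X+1}-e_X]$ with $X\sim\mathrm{Poisson}(s)$. Thus $G_n$ is concave, with $G_n(0)=0$ and $G_n'(0)\le C$. In particular, $G_n(s)/s$ is nonincreasing and at most $C$.

Choose any positive numbers $\sigma_1,\dots,\sigma_N$, and number the files so that $\sigma_1\le\dots\le\sigma_N=:\sigma_{N+1}$. By the chain rule and independence,
$$G_{n-1}(s)-G_n(s)=\mathbb E\big[1-H(W_n\mid V_{U_s},W_1,\dots,W_{n-1})\big]\ge\mathbb E\,\bar h(U_s,n).$$
Consequently,
$$\frac{\mathbb E\,\bar h(U_{\sigma_n},n)}{\sigma_n}\le\frac{G_{n-1}(\sigma_n)}{\sigma_n}-\frac{G_n(\sigma_{n+1})}{\sigma_{n+1}}.$$
The sum over $n$ telescopes to at most $C$. Take the supremum over the $\sigma_n$. $\blacksquare$

## IV. Layered D2D Caching Algorithm

We construct a family of codes with concave hits, show that it nearly attains $\Phi$, and run gradient ascent on it.

### A. Building the Code

A *packet* is a vector of fixed length over a finite field. For an integer $m\ge2$, cut a packet $P$ into equal pieces $P[\omega]$, indexed by $\omega\in\{0,\dots,m-1\}^{\mathcal I}$. To *spread $P$ at level $m$* means that each device $v$ stores the pieces with $\omega_v=0$. This costs each device $1/m$ of a packet.

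The next lemma is our version of the multi-access scheme of [10].

**Lemma 1 (Stored parities).** *Fix $j\ge2$. To each $j$-set $B$ of devices assign a packet $P_B$ that is a linear combination of packets spread at level $m$. With $(m-1)^{j-1}$ further packets of memory per device, every $B$ can recover $P_B$. Each member of $B$ sends at most one packet.*

*Proof.* Order the devices. For a $(j-1)$-set $D$ and $a\in\{1,\dots,m-1\}^{j-1}$, let $a_D$ be the vector that carries the entries of $a$ on $D$, in order, and is zero elsewhere. For every $\omega$ and $a$, device $u$ stores
$$X_u[\omega,a]=\sum_{\substack{D\not\ni u,\ |D|=j-1\\ \omega|_D=0}}P_{D\cup\{u\}}[\omega+a_D].$$
These sums occupy $(m-1)^{j-1}$ packets.

Suppose $B$ wants the piece $P_B[\omega']$. If $\omega'_v=0$ for some $v\in B$, then $v$ computes it from its spread pieces. Otherwise fix $u\in B$, and put $D=B\setminus\{u\}$, $a=\omega'|_D$ and $\omega=\omega'-a_D$. The term of $X_u[\omega,a]$ indexed by $D$ is the wanted piece.

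Any other index $D'$ omits some $v\in D$. Then $(\omega+a_{D'})_v=0$, so $v$ can compute that term. Assign each such term to one member of $D$. Each member sends the sum of its terms, and these sums are subtracted from $X_u[\omega,a]$. $\blacksquare$

We use the levels $m\in\{2,4,\dots,2^L\}$. A *configuration* $\xi=(y,x,z)$ has entries in $[0,1]$ with the following meaning:

- $y_{v,n}$ is the amount of file $n$ stored directly at device $v$, as in [1].
- $x_{m,n}$ is the amount of file $n$ spread at level $m$.
- $z_{B,m,n}$, for $2\le|B|\le J$, is the amount of this spread data that parities make available to $B$.

Define
$$g(\xi;A,n)=\min\Big\{1,\ \sum_{v\in A}y_{v,n}+\sum_m\min\Big(x_{m,n},\sum_{B\subseteq A,\,|B|\ge2}z_{B,m,n}\Big)\Big\}. \tag{3}$$
This function is concave in $\xi$.

**Lemma 2 (Realization).** *Let the entries of $\xi$ be multiples of $1/F$. Let each file consist of $F2^{LI}$ symbols from a field with at least $4FS$ elements. There is a linear code in which device $v$ stores at most*
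$$\sum_n y_{v,n}+\sum_{m,n}\frac{x_{m,n}}m+\sum_{j=2}^J\sum_m m^{j-1}\max_{|B|=j}\sum_n z_{B,m,n}. \tag{4}$$
*A request $(A,n)$ is completed with $1-g(\xi;A,n)$ from the BS and at most $g(\xi;A,n)$ from each neighbor.*

*Proof.* Cut each file into $F$ packets. For file $n$, store $Fy_{v,n}$ linear combinations of its packets at $v$. Form a pool of $Fx_{m,n}$ further combinations and spread it at level $m$. Assign to each $B$ a list of $Fz_{B,m,n}$ combinations of that pool. For each $(j,m)$, apply Lemma 1 a total of $\max_{|B|=j}\sum_nFz_{B,m,n}$ times, padding with zero packets. This gives (4).

Fix $(A,n)$ and write $g=g(\xi;A,n)$. By (3), we can select $Fg$ packets of file $n$ available to $A$, at most $Fx_{m,n}$ of them from level $m$. For one choice of coefficients these are distinct source packets. Hence some minor of order $Fg$ is a nonzero polynomial in the coefficients, of degree at most $2F$.

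For each file, the product of these minors over $A$ has degree at most $2FS$. Random coefficients therefore make it nonzero with probability at least $1/2$. Fix such coefficients for every file. The requester then collects $Fg$ independent packets, and the BS sends $F(1-g)$ packets that complete a basis. $\blacksquare$

For a cache size $M>0$, let $\mathcal X_M$ be the polytope of configurations satisfying, for all $v$, $B$ and $m$,
$$\sum_n y_{v,n}\le\frac M3,\qquad \sum_{m',n}\frac{x_{m',n}}{m'}\le\frac M3,\qquad \sum_n z_{B,m,n}\le\frac{M}{3L}(2m)^{1-|B|}. \tag{5}$$
On $\mathcal X_M$, each of the three terms of (4) is at most $M/3$.

### B. Finding the Groups to Serve

We use the following result. Let $\mathcal F$ be a nontrivial increasing family of subsets of a finite set, whose minimal members have size at most $J$. Let $p_c$ be the value of $p$ at which a subset containing each element independently with probability $p$ lies in $\mathcal F$ with probability $1/2$.

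**Kahn–Kalai theorem** [12, Thm. 1.1]**.** *There is an absolute constant $K\ge1$ with the following property. For $q=p_c/(K\log_2J)$, there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and $\sum_{G\in\mathcal G}q^{|G|}\le1/2$.*

**Lemma 3 (Witnesses).** *Let $\theta\in(0,1]$, and suppose that $\mathcal E=\{A:h(A,n)\ge\theta\}$ is nonempty. Put $r=\theta/(8K\phi_n\log_2J)$. There is a family $\mathcal B\subseteq\mathcal A$ such that every $A\in\mathcal E$ contains a member of $\mathcal B$, and*
$$\sum_{B\in\mathcal B}\prod_{v\in B}r\pi_v\le\frac12. \tag{6}$$
*Moreover, $r<2I$.*

*Proof.* We handle unequal activities by the standard device of cloning. Replace $v$ by $k_v=\lceil R\pi_v\rceil$ clones. Let $\mathcal F$ consist of the sets of clones whose underlying devices include a member of $\mathcal E$. For large $R$ we have $k_v\le2R\pi_v$ and $p_c\le1/2$.

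Sample each clone with probability $p_c$. Device $v$ is then represented with probability
$$1-(1-p_c)^{k_v}\le1-e^{-4p_cR\pi_v}.$$
Thus $U_{4p_cR}$ contains a member of $\mathcal E$ with probability at least $1/2$. Definition 2 gives $\theta/2\le4p_cR\phi_n$, that is, $qR\ge r$.

Take $\mathcal G$ from the Kahn–Kalai theorem. It does not contain the empty set. Choose one uniformly random clone $\psi(v)$ of each device, and let
$$\mathcal B=\{B\in\mathcal A:\psi(B)\in\mathcal G\}.$$
For $A\in\mathcal E$ we have $\psi(A)\in\mathcal F$, so $A$ contains a member of $\mathcal B$. Also,
$$\mathbb E_\psi\sum_{B\in\mathcal B}\prod_{v\in B}qk_v\le\sum_{G\in\mathcal G}q^{|G|}\le\frac12 .$$
Since $qk_v\ge r\pi_v$, some $\psi$ satisfies (6). Finally, $\mathcal B$ is nonempty, so (6) forces $r\pi_v<1$ for some $v$. Hence $r<2I$. $\blacksquare$

We now turn a profile into a configuration. Fix an integer $d\ge1$ and a number $\lambda\ge2$. A *layer* is a pair $(n,l)$ with $1\le l\le d$ such that $h(A,n)\ge l/d$ for some $A$. Lemma 3 with $\theta=l/d$ gives it a number $r_{n,l}$ and a family $\mathcal B_{n,l}$. Put
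$$Q=\sum_{(n,l)}\frac1{d\,r_{n,l}}\le8K(\log_2J)(1+\ln d)\,\Phi(h). \tag{7}$$

Start from $\xi=0$ and treat each layer as follows, writing $r=r_{n,l}$.

1. If $r<2\lambda$, add $1/d$ to $y_{v,n}$ for every $v$.
2. Otherwise, let $m$ be the power of two with $r/(2\lambda)<m\le r/\lambda$. Since $2\le m<I$, it is one of our levels. Add $1/d$ to $x_{m,n}$. Then make a *grant* to each $B\in\mathcal B_{n,l}$: add $1/d$ to $y_{v,n}$ if $B=\{v\}$, and to $z_{B,m,n}$ otherwise.

All entries stay in $[0,1]$, since a file has at most $d$ layers. The *common memory* is the per-device memory used by case 1 and by spreading. The *load* $\ell_B$ is the sum of $m^{|B|-1}/d$ over the grants to $B$.

**Lemma 4 (Layering).** *The common memory is at most $2\lambda Q$, and*
$$\sum_{B\in\mathcal A}\ell_B\prod_{v\in B}\lambda\pi_v\le\lambda Q. \tag{8}$$
*For all $A$ and $n$, we have $g(\xi;A,n)\ge\lfloor d\,h(A,n)\rfloor/d$. This remains true if grants to sets not contained in $A$ are withdrawn.*

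*Proof.* A layer uses common memory $1/d$ in case 1 and $1/(dm)$ in case 2. Both are at most $2\lambda/(dr)$, which proves the first claim.

The contribution of a case 2 layer to (8) is
$$\frac1{dm}\sum_{B\in\mathcal B_{n,l}}\prod_{v\in B}m\lambda\pi_v\le\frac1{2dm}\le\frac{\lambda}{dr},$$
by (6) and $m\lambda\le r$. Summing over layers proves (8).

Finally, consider a layer with $l\le d\,h(A,n)$. Since $A$ contains a member of $\mathcal B_{n,l}$, the layer adds $1/d$ either to some $y_{v,n}$ with $v\in A$, or to both arguments of one inner minimum in (3). $\blacksquare$

### C. Algorithm Design

The Layered Online Caching Policy (LOCP) is online gradient ascent [13] on $\mathcal X_M$. It needs no knowledge of $\pi$, $\kappa$ or the witnesses, which appear only in the analysis.

A supergradient $\nabla_t$ of $g(\cdot\,;A_t,n_t)$ at $\xi_t$ is found as follows. If the value is $1$, take $\nabla_t=0$. Otherwise put a one on each $y_{v,n_t}$ with $v\in A_t$. For each level, also put ones on the variables in the smaller argument of the inner minimum, breaking ties arbitrarily. All other entries are zero. This is the gradient of a linear upper bound on $g$ that is tight at $\xi_t$, and $\|\nabla_t\|^2\le2^JL$.

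> **Algorithm 1: LOCP**
>
> Set $\xi_1=0$, $\gamma=\sqrt{MS/(2^JLT)}$ and $F=2^JLT$. In each slot $t$:
>
> 1. Round $\xi_t$ down to multiples of $1/F$ and install the code of Lemma 2.
> 2. Serve $(A_t,n_t)$ from the neighborhood and the BS.
> 3. Let $\xi_{t+1}$ be the Euclidean projection of $\xi_t+\gamma\nabla_t$ on $\mathcal X_M$.

The state changes only after a miss, so the BS already sees every request it needs. The projection separates over the constraints in (5). For fixed $J$, it takes time polynomial in $I$ and $N$.

### D. Performance Guarantees

For $\epsilon\in(0,1]$, define
$$\Lambda=192K\kappa\,(\log_2J)\,\ln\frac9\epsilon\,\Big(\frac1\epsilon+\sqrt{\frac L\epsilon}\Big). \tag{9}$$
This factor does not depend on the catalog or cache size. For fixed $J$, $\kappa$ and $\epsilon$, it is $O(\sqrt{\log I})$.

**Theorem 2 (Achievability).** *Let $\nu$ be $\kappa$-mixing with activity vector $\pi$. Let $h$ be any profile, and let $M\ge\Lambda\Phi(h)$. There is $\xi\in\mathcal X_M$ such that, with probability at least $1-\epsilon/2$ over $A\sim\nu$,*
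$$g(\xi;A,n)\ge h(A,n)-\epsilon/2\qquad\text{for all }n.$$

*Proof.* Apply Lemma 4 with $d=\lceil2/\epsilon\rceil$ and $\lambda=2\kappa\sqrt{L/\epsilon}$. Put $b=M/3$. Since $1+\ln d\le\ln(9/\epsilon)$, equations (7) and (9) give
$$b\ge8\kappa Q/\epsilon,\qquad b\ge4\lambda Q. \tag{10}$$

Set $\tau_1=b/2$, and $\tau_j=2^{1-j}b/L$ for $j\ge2$. Call $B$ *overloaded* if $\ell_B>\tau_{|B|}$, and withdraw all grants to overloaded sets.

The resulting configuration satisfies (5). Direct storage is at most $2\lambda Q+\tau_1\le b$, and spreading uses at most $2\lambda Q\le b$. For $|B|=j\ge2$,
$$\sum_nz_{B,m,n}\le\tau_jm^{1-j}=\frac bL(2m)^{1-j}.$$

By (1) and (8), the probability that $A$ contains an overloaded set is at most
$$\sum_B\frac{\ell_B}{\tau_{|B|}}\prod_{v\in B}\kappa\pi_v\le\max_{j\ge1}\frac{\lambda Q}{\tau_j}\Big(\frac\kappa\lambda\Big)^j .$$
By (10), the term with $j=1$ is $2\kappa Q/b\le\epsilon/4$. A term with $j\ge2$ is
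$$\frac{\lambda QL}{2b}\Big(\frac{2\kappa}\lambda\Big)^j\le\frac L8\cdot\frac\epsilon L=\frac\epsilon8.$$
If $A$ contains no overloaded set, Lemma 4 gives $g(\xi;A,n)\ge h(A,n)-1/d$ for every $n$. $\blacksquare$

Call a profile *symmetric* if every permutation of the devices can be paired with a permutation of the files so that the profile is preserved. For such profiles nothing needs to be withdrawn.

**Theorem 3 (Symmetric demands).** *Let $h$ be symmetric and $\{0,1\}$-valued, and let $\pi$ be uniform. Let $C^*$ be the infimum, over all file lengths, of the sizes of codes with $h_V\ge h$. Then*
$$\Phi(h)\le C^*\le24K\,J(\log_2J)\,\Phi(h).$$

*Proof.* The lower bound is Theorem 1. For the upper bound, Lemma 4 with $d=1$ and $\lambda=J$ gives a configuration with $g\ge h$. Relabel it by each permutation of the devices and its paired permutation of the files, and take the average. By concavity, the average also has $g\ge h$. Its entries are rational, so Lemma 2 applies.

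After averaging, all sets of the same size have the same total grant at each level. Hence (4) is at most
$$2JQ+\sum_B\frac{\ell_B}{\binom I{|B|}}\le2JQ+\sum_B\ell_B\Big(\frac JI\Big)^{|B|}\le3JQ,$$
by (8). The result follows from (7). $\blacksquare$

We can now compare LOCP with every code.

**Theorem 4 (Regret against all codes).** *Run LOCP with caches of size $M$ and files of the length required by Lemma 2. Consider any request sequence, and let $\hat\nu$ be the empirical law of its neighborhoods. Let $\Gamma_T$ be the total amount delivered without the BS. For every $\kappa$-mixing law $\nu$, every $\epsilon\in(0,1]$ and every $C\le M/\Lambda$,*
$$\mathrm{OPT}_T(C)-\Gamma_T\le\epsilon T+T\,d_{\mathrm{TV}}(\hat\nu,\nu)+3\sqrt{LMI^JT}+1. \tag{11}$$
*If the neighborhoods are drawn independently from $\nu$, the second term has expectation at most $\frac12\sqrt{I^JT}$, however the files are chosen.*

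*Proof.* Fix a code $V$ of size $C$, and let $h$ be the restriction of $h_V$ to $\mathcal A$. Theorem 1 gives $\Phi(h)\le C$, so Theorem 2 supplies a configuration $\xi^*\in\mathcal X_M$. Its guarantee fails on at most a fraction $\epsilon/2+d_{\mathrm{TV}}(\hat\nu,\nu)$ of the slots. Therefore
$$\sum_tg(\xi^*;A_t,n_t)\ge\sum_th_V(A_t,n_t)-\epsilon T-T\,d_{\mathrm{TV}}(\hat\nu,\nu). \tag{12}$$

By (5), $\|\xi^*\|_2^2\le\|\xi^*\|_1\le MS$. Projection does not increase distances, so
$$2\gamma\langle\nabla_t,\xi^*-\xi_t\rangle\le\|\xi_t-\xi^*\|^2-\|\xi_{t+1}-\xi^*\|^2+\gamma^22^JL.$$
Summing over $t$ and using concavity gives
$$\sum_t\big[g(\xi^*;A_t,n_t)-g(\xi_t;A_t,n_t)\big]\le\sqrt{2^JLMST}\le3\sqrt{LMI^JT}, \tag{13}$$
because $2^JS\le(2eI/J)^J\le e^2I^J$. Rounding loses at most $2^JL/F=1/T$ per slot. Taking the supremum over $V$ proves (11).

For independent neighborhoods,
$$\mathbb E\,d_{\mathrm{TV}}(\hat\nu,\nu)\le\frac12\sum_A\sqrt{\frac{\nu(A)}T}\le\frac12\sqrt{\frac ST},$$
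and $S\le I^J$. $\blacksquare$

Inequality (13) holds for every point of $\mathcal X_M$, which has two further consequences. First, under arbitrary mobility LOCP has sublinear regret against MDS placements of size $M/3$. Second, when the benchmark also has size $M$, we can apply (12) in $\mathcal X_{\Lambda M}$ and divide the configuration by $\Lambda$. By concavity, LOCP then earns at least $1/\Lambda$ times the right side of (12), less the last two terms of (11).

### E. Link Costs, Reloads and Local Mobility

Suppose, as in [1], that D2D links cost at most $c$ per file and the BS costs $c_0$. By Lemma 2, the D2D traffic of LOCP costs at most $(J-1)c$ per request. Its excess cost over any static code of size $C$ is therefore at most $c_0$ times the bound in (11), plus $(J-1)cT$.

Reloads can be charged as well. If the caches are updated once every $k\le T$ slots, the same gradient argument applied to blocks multiplies the bound in (13) by $O(\sqrt k)$. The reload traffic is at most $IM\lceil T/k\rceil$. For a fixed network and $k=\lceil T^{1/3}\rceil$, both terms are $O(T^{2/3})$.

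Mixing is also needed only locally. Suppose that each device belongs to at most $\Delta$ known cells, and that each request is labeled with a cell containing its neighborhood. Run one copy of LOCP per cell, with memory $M/\Delta$. A code restricted to a cell is still a code, so Theorem 4 applies cell by cell whenever $M\ge\Delta\Lambda C$. In (9), only the size and mixing constant of the cell then matter.

## V. Examples

**Per-file coding is not enough.** Identify both devices and files with $\mathbb Z_I$. In each slot, an independent uniform pair $\{u,v\}$ meets and requests file $u+v$. This mobility is $2$-mixing. Lemma 1 with $m=\lceil\sqrt I\rceil$ serves every request with caches of size $2\sqrt I$. Hence LOCP reaches a long-run hit ratio of $1-\epsilon$ with $M=O(\sqrt{I\log I})$, for fixed $\epsilon$.

A chunk of one file at one device, however, helps at most one pair. Every online MDS policy thus has expected hit ratio at most $IM/\binom I2=2M/(I-1)$. With the memory of LOCP this tends to zero, and a hit ratio of $1/2$ requires $M\ge(I-1)/4$.

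A gain of this size needs demand that depends on the group. If each device's request law is independent of its neighbors, then by (2), storing its own $\lceil JC\rceil$ most likely files matches every code of size $C$ in expectation.

**The threshold law needs mixing.** Split the devices into $I/2$ fixed, equally active pairs, each of which wants all $N$ files. This law is $\kappa$-mixing with uniform $\pi$ and $\kappa=\sqrt{2I}$. The set $U_s$ contains a pair with probability at most $\min(1,s^2/\kappa^2)$, so $\Phi\le N/\kappa$. Yet by (2), giving even one pair half of every file requires caches of size $N/4$. The factor in Theorem 2 must therefore grow at least linearly with $\kappa$.

**The learning time must grow like $I^J$.** Given $M\ge C$, put
$$N=\lceil4JM\rceil,\qquad m=\lceil2N/C\rceil,\qquad k=\lfloor C/(2m^{J-1})\rfloor,$$
and assume $k\ge1$. Give each $J$-set a hidden list of $k$ independent uniform files. Each request picks a uniform set and a uniform entry of its list. Spreading all files at level $m$ and applying Lemma 1 $k$ times shows that $\mathrm{OPT}_T(C)=T$.

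For $T\le k\binom IJ/4$, a request repeats an earlier entry with probability at most $1/4$. On a new entry, (2) bounds the expected hit of any policy of size $M$ by $JM/N\le1/4$. Its expected regret is therefore at least $T/2$. For $M=\Lambda C$ and fixed $J$ and $\epsilon$, this matches the learning time in (11) up to powers of $\log I$.

## VI. Conclusions

For long files and mixing mobility, the memory required by a D2D demand is governed by sampling thresholds. Up to the factor $\Lambda$ and an error $\epsilon$, arbitrary codes can be replaced by one explicit family of linear codes, and this family can be learned by gradient ascent. Three questions remain open: whether a similarly simple family suffices without mixing, how far the file length can be reduced, and whether the spread amounts can be learned through one-hop messages alone.

## References

[1] G. S. Paschos, A. Destounis, and G. Iosifidis. Learning to cooperate in D2D caching networks. arXiv:1905.01530, 2019.

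[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire. FemtoCaching: Wireless content delivery through distributed caching helpers. *IEEE Trans. Inf. Theory*, 59(12), 2013.

[3] R. Bhattacharjee, S. Banerjee, and A. Sinha. Fundamental limits of online network-caching. arXiv:2003.14085, 2020.

[4] D. Paria and A. Sinha. LeadCache: Regret-optimal caching in networks. In *NeurIPS*, 2021.

[5] S. Sahraei and M. Gastpar. GDSP: A graphical perspective on the distributed storage systems. arXiv:1702.04525, 2017.

[6] Z. Li and H. Sun. On extremal rates of storage over graphs. arXiv:2210.06363, 2022.

[7] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

[8] R. W. Yeung and Z. Zhang. On symmetrical multilevel diversity coding. *IEEE Trans. Inf. Theory*, 45(2), 1999.

[9] M. A. Maddah-Ali and U. Niesen. Fundamental limits of caching. *IEEE Trans. Inf. Theory*, 60(5), 2014.

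[10] P. N. Muralidhar, D. Katyal, and B. S. Rajan. Maddah-Ali-Niesen scheme for multi-access coded caching. arXiv:2101.08723, 2021.

[11] Q. Yan, M. Cheng, X. Tang, and Q. Chen. On the placement delivery array design for centralized coded caching scheme. *IEEE Trans. Inf. Theory*, 63(9), 2017.

[12] J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.*, 37, 2024. arXiv:2203.17207.

[13] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
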